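# A Square-Root Law for Quantum Information Leakage Under Detection Threat

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gentle quantum leakage, introduced by Farokhi and Kim, is the maximal leakage available to an eavesdropper who must leave the intercepted states almost unchanged. Its order of growth with the number $n$ of signals is determined for every finite encoding in finite dimension. The eavesdropper may apply any joint instrument, provided that every outcome leaves every signal string with fidelity at least $1-\alpha^2$, for a fixed $\alpha\in(0,1)$. Unless all signal states coincide, the leakage is either $\Theta(\sqrt n)$ or $\Theta(n)$, and a condition on a single signal decides which. In the first case, if the states are all pure or all of full rank, the leakage is $(2r+o(1))\sqrt{-n\ln(1-\alpha^2)}$ nats, where $r$ is given by a convex variational problem. The BB84 and six-state encodings have $r=2$, whereas any encoding by two distinct pure states leaks at a linear rate.

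## I. Introduction

Quantum key distribution rests on the principle that an eavesdropper cannot learn about non-orthogonal signals without disturbing them [1]. Farokhi and Kim [2] made this principle quantitative for an eavesdropper, Eve, whose goal is unknown. Their *gentle quantum leakage* is the largest maximal leakage [3], [4] of a gentle measurement. They studied one system and left open the behavior on several systems, as well as the computation of the leakage. A protocol sends many signals, however, and Eve can attack them jointly. What matters is how much she can learn from the whole transmission.

Earlier results do not answer this question. Maximal leakage from repeated copies has been studied without a disturbance constraint [5]. The theory of information and disturbance [6], [7], including its many-signal versions [8], [9], concerns the state averaged over Eve's outcomes. It does not control maximal leakage, which can be carried by very unlikely outcomes. The closest result is due to Aaronson and Rothblum [10]. They show that, for $\alpha\le 1/4.01$, a measurement that is $\alpha$-gentle on *all* product states is $O(\alpha)$-differentially private. This bounds the leakage by $O(\alpha n)$, while their constructions give only $\Omega(\alpha\sqrt n)$. Sharper inequalities are known for product measurements that are gentle on each system [11].

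In this paper, gentleness is required for every outcome, but only on the signal strings, and it is measured by fidelity. Put $\kappa=\sqrt{-\ln(1-\alpha^2)}$. For a fixed finite encoding whose states are not all equal, we prove three results.

1. The leakage is $\Theta(\sqrt n)$ if the encoding has a *dominant symbol*, and $\Theta(n)$ otherwise (Theorem 1). The criterion is a semidefinite condition on one signal and does not depend on $\alpha\in(0,1)$.
2. For pure or full-rank encodings in the first class, the leakage is $(2\kappa r+o(1))\sqrt n$. Here $r$ is the radius of the encoding for a distance that we construct (Theorem 2).
3. For BB84, the leakage is at most $4\kappa\sqrt n+5\kappa^2$ for every $n$, and the constant $4$ is optimal (Theorem 3).

The name "square-root law" is borrowed from covert communication [12]. Our converse starts from Alberti's formula for fidelity [13] and an operator inequality of the kind that Fiurášek used for probabilistic cloning [14]. Kuroiwa [9] also combines the fidelity inequality with a perturbation of the average state, for trace-preserving maps. We apply such a bound to a single outcome and iterate it along a path of states, in the spirit of a Harnack inequality [15]. The main work is to show that suitable paths exist and that the best path is matched by an attack.

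Section II fixes the model. Section III proves the dichotomy and Section IV finds the constant. Section V treats BB84, and Section VI concludes. Four lemmas are proved in the Appendix.

## II. Preliminaries

Hilbert spaces are finite-dimensional and logarithms are natural. An *encoding* is a finite family $\{\rho^x\}_{x\in\mathbb X}$ of states on $\mathcal H$. A string $\mathbf x\in\mathbb X^n$ is sent as $\rho^{\mathbf x}=\bigotimes_i\rho^{x_i}$. For a real vector $\nu$ on $\mathbb X$, put $\sigma_\nu=\sum_x\nu_x\rho^x$. We write $\mathbf 1_x$ for a point mass, $u$ for the uniform distribution, and $\bar\rho=\sigma_u$. The variance of a Hermitian operator $Z$ in the state $\rho^x$ is $\operatorname{Var}_x(Z)$.

Restricting $\mathcal H$ to the joint support does not change the problem, so we assume $\bar\rho>0$. The completely positive (CP) maps with $\Phi(\bar\rho)\le C\bar\rho$ then form a compact set. An encoding is *pure* or *full-rank* if all its states are. The letter $C$ denotes constants that may change from line to line.

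The fidelity of positive operators is $F(\rho,\omega)=\|\sqrt\rho\sqrt\omega\|_1^2$. Alberti's formula [13] is

$$F(\rho,\omega)=\inf_{T>0}\operatorname{tr}(\rho T^{-1})\operatorname{tr}(\omega T).\tag{1}$$

Thus $F$ is concave and homogeneous in $\omega$. It is also multiplicative under tensor products, and it is continuous in trace distance, uniformly in the dimension [16]. Moreover,

$$F(\rho,B\rho B^\dagger)=\|\sqrt\rho B\sqrt\rho\|_1^2\ge|\operatorname{tr}\rho B|^2.\tag{2}$$

For Hermitian $T_x$ and $Y$, the Choi correspondence shows that

$$\sum_x(\rho^x)^\top\otimes T_x\le Y^\top\otimes I\tag{3}$$

holds if and only if $\sum_x\operatorname{tr}T_x\Phi(\rho^x)\le\operatorname{tr}\Phi(Y)$ for every CP map $\Phi$.

A *generator* is a linear map $\Gamma$ such that $e^{t\Gamma}$ is CP for all $t\ge0$. Generators form a closed convex cone. They are exactly the maps $\Gamma(Z)=GZ+ZG^\dagger+\Psi(Z)$ with $\Psi$ CP [17].

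**Definition 1 (Gentle Quantum Leakage).** Let $\alpha\in(0,1)$ and $e^{-\kappa^2}=1-\alpha^2$. A CP map $\Lambda$ on $n$ signals is *$\alpha$-gentle* if

$$F\big(\rho^{\mathbf x},\Lambda(\rho^{\mathbf x})\big)\ge e^{-\kappa^2}\operatorname{tr}\Lambda(\rho^{\mathbf x})\qquad\text{for all }\mathbf x\in\mathbb X^n.$$

An *instrument* is a finite family $\{\Lambda_y\}$ of CP maps whose sum preserves the trace. The gentle quantum leakage of $n$ signals is

$$\mathcal L_\alpha(n)=\sup\ \ln\sum_y\max_{\mathbf x}\operatorname{tr}\Lambda_y(\rho^{\mathbf x}),$$

where the supremum is over instruments all of whose maps are $\alpha$-gentle.

By [3, Theorem 1], for any prior of full support, $e^{\mathcal L_\alpha(n)}$ is the largest factor by which Eve can improve her chance of guessing a randomized function of the string.

**Remark 1 (Relation to [2]).** The definition in [2] uses trace distance and *efficient* instruments, which have one Kraus operator per outcome. It also allows a failure probability $\delta$, which we discuss in Remark 2. For pure encodings and efficient instruments, our condition is exactly $(\alpha,0)$-weak gentleness in the sense of [2].

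In general, fidelity at least $1-\alpha^2$ implies trace distance at most $\alpha$, which implies fidelity at least $(1-\alpha)^2$ [16]. The growth orders in Theorem 1 are therefore the same for both distances. We admit all instruments because Eve can discard ancillas.

For pure signals, the condition says that Eve passes Bob's best test with probability at least $1-\alpha^2$, whatever she has observed.

## III. Gentle Leakage from Many Signals

The growth of the leakage is governed by the operations on one signal that cause no disturbance when they succeed.

**Definition 2 (Filters).** A *filter* is a nonzero CP map $\Phi$ with $\Phi(\rho^x)=c_x\rho^x$ for all $x$. Its *peak set* is the set of symbols maximizing $c_x$. A symbol is *dominant* if it lies in every peak set. The encoding is *rigid* if every symbol is dominant.

Filters need not preserve the trace, unlike the operations classified by Koashi and Imoto [7]. Dominance of a symbol $o$ is tested by semidefinite programming: for each $x$, maximize $c_x-c_o$ over filters with $\Phi(\bar\rho)\le\bar\rho$.

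**Proposition 1 (Peak Sets).**

1. *For every peak set $S$, some filter $E_S$ has $c_x=1$ on $S$ and $c_x=0$ elsewhere. Nonempty intersections of peak sets are peak sets. If no symbol is dominant, there are two disjoint peak sets.*
2. *Every full-rank encoding is rigid.*
3. *Say that a pure encoding splits if its vectors can be partitioned into two nonempty groups whose spans meet only in $0$. If it splits, it has no dominant symbol. Otherwise every filter is a multiple of the identity, and the encoding is rigid.*

*Proof.* For part 1, normalize a filter so that $\max_xc_x=1$. Then $\Phi^j(\bar\rho)\le\bar\rho$ for all $j$, and any limit point of the powers serves as $E_S$. Composing these maps gives intersections. A minimal peak set is therefore contained in, or disjoint from, each other peak set. If it is contained in all of them, its elements are dominant.

For part 2, $\rho^x\le C\rho^{x'}$ gives $c_x^j\le Cc_{x'}^j$ for all $j$. Hence $c_x\le c_{x'}$ for all $x,x'$.

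For part 3, the two oblique projections associated with a split define filters with disjoint peak sets. Conversely, every signal vector is an eigenvector of every Kraus operator of a filter. Two different eigenvalues would produce a split. If there is no split, each Kraus operator is therefore scalar. ∎

We next turn single-signal operator inequalities into bounds on arbitrary joint attacks. For $T\ge0$, define the harmonic mean

$$H_x(T)=\lim_{t\downarrow0}\big[\operatorname{tr}\rho^x(T+tI)^{-1}\big]^{-1}.$$

**Definition 3 (Steps).** For $Y,Y'\ge0$, write $Y\to Y'$ if there are $T_x\ge0$ satisfying (3) and $Y'\le\sum_xH_x(T_x)\rho^x$. Write $Y\Rightarrow_mY'$ if $m$ such steps lead from $Y$ to $Y'$.

A step remains valid if both sides are rescaled by the same factor, if $Y$ is increased, or if $Y'$ is decreased. The choice $T_x=\nu_xI$ gives the trivial step $\sigma_\nu\to\sigma_\nu$ for $\nu\ge0$.

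**Proposition 2 (Chain Bound).** *Suppose that $\lambda>0$ and $Y\Rightarrow_m\lambda\rho^a$ for every $a\in\mathbb X$. Then every $\alpha$-gentle $\Lambda$ satisfies*

$$\operatorname{tr}\Lambda(\rho^{\mathbf x})\le e^{m\kappa^2}\lambda^{-n}\operatorname{tr}\Lambda(Y^{\otimes n})\qquad\text{for all }\mathbf x.\tag{4}$$

*Consequently, $\mathcal L_\alpha(n)\le m\kappa^2+n\ln(\operatorname{tr}Y/\lambda)$.*

*Proof.* Let $Y_i\to Y_i'$ with operators $T_{i,x}$, for $i=1,\dots,n$. Put $T_{\mathbf x}=\bigotimes_iT_{i,x_i}$ and $H_{\mathbf x}=\prod_iH_{x_i}(T_{i,x_i})$. Then

$$\begin{aligned}
e^{-\kappa^2}\operatorname{tr}\Lambda\Big(\bigotimes_iY_i'\Big)&\le\sum_{\mathbf x}H_{\mathbf x}\,F\big(\rho^{\mathbf x},\Lambda(\rho^{\mathbf x})\big)\\
&\le\sum_{\mathbf x}\operatorname{tr}T_{\mathbf x}\Lambda(\rho^{\mathbf x})\le\operatorname{tr}\Lambda\Big(\bigotimes_iY_i\Big).
\end{aligned}$$

The first inequality uses gentleness. The second is (1) with $T=\bigotimes_i(T_{i,x_i}+tI)$ and $t\downarrow0$. The third holds because inequalities (3) between positive operators can be tensored.

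A simultaneous step on all signals thus costs a single factor $e^{\kappa^2}$. Letting signal $i$ follow the chain from $Y$ to $\lambda\rho^{x_i}$ gives (4). Summing over outcomes gives the last claim. ∎

To construct steps, call a tuple $W=(W_x)$ of Hermitian operators a *certificate* if

$$\sum_x(\rho^x)^\top\otimes W_x\le0\quad\text{and}\quad\sum_x\operatorname{tr}\rho^xW_x=0.$$

Its *drift* is the vector $v(W)=(\operatorname{tr}\rho^xW_x)_x$. Certificates form a convex cone, and $T_x=\nu_xI+W_x$ satisfies (3) with $Y=\sigma_\nu$. A tuple is a certificate if and only if

$$\sum_x\operatorname{tr}W_x\Gamma(\rho^x)\le0\quad\text{for every generator }\Gamma.\tag{5}$$

Necessity follows by differentiating $e^{t\Gamma}$ at $t=0$. Sufficiency holds because CP maps and $\pm\mathrm{id}$ are generators.

Dominance concerns only operations that cause no disturbance at all. The next proof shows that it is stable under small disturbance, and this produces certificates.

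**Proposition 3 (Existence of Certificates).** *Let $o$ be dominant.*

1. *For every $x$, the vector $\mathbf 1_x-\mathbf 1_o$ is a drift.*
2. *If $\mathbb X$ is the only peak set containing $a$, there is a probability vector $\mu>0$ such that $\mu-\mathbf 1_o$ and $\mathbf 1_a-\mu$ are drifts.*

*Proof.* For a generator $\Gamma$, put

$$h_x=\operatorname{tr}\Gamma(\rho^x),\qquad h^*=\max_xh_x,\qquad \operatorname{def}(\Gamma)=\sum_x\|\Gamma(\rho^x)-h_x\rho^x\|_1.$$

We claim that, for some $M\ge1$ and all $\Gamma$,

$$h^*-h_o\le M\operatorname{def}(\Gamma),\tag{6}$$

and that, under the hypothesis of part 2,

$$h^*-h_b\le M\big(\operatorname{def}(\Gamma)+h^*-h_a\big)\quad\text{for all }b.\tag{7}$$

Suppose that one of these fails for every $M$. Subtract $h^*\mathrm{id}$, rescale, and pass to a subsequence. We obtain generators $\Gamma_j$ with $h^*=0$, $h_b=-1$ and $\operatorname{def}(\Gamma_j)\to0$. Here $b=o$ in the case of (6), and $h_a\to0$ in the case of (7).

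For large $j$ we have $\Gamma_j(\bar\rho)\le\bar\rho$, so $e^{t\Gamma_j}(\bar\rho)\le e^t\bar\rho$. The maps $e^{t\Gamma_j}$ are therefore uniformly bounded for $t\in[0,1]$. Since $h_x\le0$,

$$e^{\Gamma_j}(\rho^x)-e^{h_x}\rho^x=\int_0^1e^{(1-t)h_x}e^{t\Gamma_j}\big(\Gamma_j(\rho^x)-h_x\rho^x\big)\,dt\longrightarrow0.$$

A limit point of $e^{\Gamma_j}$ is thus a filter with $\max_xc_x=1$ and $c_b=1/e$. In the case of (6), this contradicts dominance. In the case of (7), its peak set contains $a$ but not $b$, again a contradiction. The claim follows.

Take $v=\mathbf 1_x-\mathbf 1_o$ in part 1. In part 2, take $v=\mathbf 1_a-\mu$ with $\mu=(1-1/M)\mathbf 1_o+u/M$. In both cases, (6) and (7) give $\sum_xv_xh_x\le M\operatorname{def}(\Gamma)$. Hence the sublinear function

$$q(D)=M\sum_x\|D_x-(\operatorname{tr}D_x)\rho^x\|_1-\sum_xv_x\operatorname{tr}D_x$$

is nonnegative on the cone

$$\mathcal C=\{(\Gamma(\rho^x))_x:\Gamma\text{ a generator}\}.$$

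Lemma 1 gives a linear function $-\sum_x\operatorname{tr}W_xD_x\le q(D)$ that is nonnegative on $\mathcal C$. By (5), $W$ is a certificate. Taking $D_x=\pm\rho^x$ in one coordinate and zero in the others shows that $v(W)=v$. Finally, $\mu-\mathbf 1_o$ is a drift by part 1. ∎

We can now classify all encodings.

**Theorem 1 (Dichotomy).** *Consider a finite encoding whose states are not all equal.*

*(a) If it has a dominant symbol, there is a constant $C$, depending only on the encoding, such that for all $n$ and all $\alpha\in(0,1)$,*

$$\alpha\sqrt n/C\le\mathcal L_\alpha(n)\le C(\kappa\sqrt n+\kappa^2).$$

*(b) Otherwise there is $c>0$, depending only on the encoding, such that for every $\alpha\in(0,1)$ and all large $n$,*

$$cn\le\mathcal L_\alpha(n)\le n\ln|\mathbb X|.$$

*If Eve is restricted to efficient instruments, (a) remains true, and (b) remains true for pure encodings.*

*Proof.* **Upper bound in (a).** Let $o$ be dominant and fix $a$. Let $S$ be the smallest peak set containing $a$; it also contains $o$. Consider the sub-encoding $\{\rho^x\}_{x\in S}$ on its joint support, and let $Q$ project onto this support.

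If $\Phi$ is a filter of the sub-encoding, then $Z\mapsto\Phi(QE_S(Z)Q)$ is a filter of the full encoding with the same peak set. In the sub-encoding, therefore, $o$ is dominant and $S$ is the only peak set containing $a$.

Apply Proposition 3 and both parts of Lemma 3 to the sub-encoding. Its steps become steps of the full encoding when the operators $T_x$ are extended by zero. Since $\sigma_\mu\le|\mathbb X|\bar\rho$ for every probability vector $\mu$, we obtain

$$\rho^o+\frac Cm\bar\rho\ \Rightarrow_{2m}\ \Big(1-\frac Cm\Big)\rho^a$$

for all $a$ and all $m\ge2C$. Proposition 2 gives $\mathcal L_\alpha(n)\le2m\kappa^2+3Cn/m$. Now choose $m=\lceil2C+\sqrt n/\kappa\rceil$.

**Lower bound in (a).** We use independent weak measurements, as in [10], [11]. Choose a Hermitian $O$ with $\|O\|\le1$ such that the largest and smallest values of $\operatorname{tr}O\rho^x$ differ by $g>0$. Measure each signal with Kraus operators $B_\pm=((I\pm\varepsilon O)/2)^{1/2}$, where $\varepsilon=\alpha/(2\sqrt n)$.

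The variance of $\sqrt{I\pm\varepsilon O}$ is at most $\varepsilon^2/2$, and its second moment is at least $1/2$. By (2), each signal keeps fidelity at least $1-\varepsilon^2$, so the product instrument is $\alpha$-gentle. Its leakage is $n\ln(1+\varepsilon g/2)\ge g\alpha\sqrt n/8$.

**Part (b).** The upper bound holds for every instrument. For the lower bound, let $S_+$ and $S_-$ be disjoint peak sets, with filters $E_\pm$ from Proposition 1. Put $O=E_+^*(I)-E_-^*(I)$, where the star denotes the adjoint. Then $\operatorname{tr}O\rho^x$ equals $\pm1$ on $S_\pm$ and $0$ elsewhere.

Choose $t>0$ with $\cosh(t\|O\|)<e^{t/4}$. Next choose $\theta>0$ so small that the maps $\Phi_\pm=(1-\theta)\mathrm{id}+\theta E_\pm$ satisfy

$$\tfrac12\Phi_+^*(e^{tO})+\tfrac12\Phi_-^*(e^{-tO})\le e^{t/4}I.$$

Put $\eta=\min(t/4,\theta/16)$. For $\mathbf y\in\{\pm1\}^n$, let $\Phi_{\mathbf y}=\bigotimes_i\Phi_{y_i}$, and let $\Pi_{\mathbf y}$ be the spectral projector of $\sum_iy_iO_i$ for $[n/2,\infty)$. Define

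$$\Lambda_{\mathbf y}(Z)=2^{-n}\big[Z+e^{\eta n}\Pi_{\mathbf y}\Phi_{\mathbf y}(Z)\Pi_{\mathbf y}\big].$$

Since $\Pi_{\mathbf y}\le e^{-tn/2}\bigotimes_ie^{ty_iO}$, we have $\sum_{\mathbf y}\Lambda_{\mathbf y}^*(I)\le2I$.

Fix $\mathbf x$, and let $N$ count the positions with $x_i\notin S_{y_i}$. Put $w=e^{\eta n}(1-\theta)^N$ and $p=\operatorname{tr}\Pi_{\mathbf y}\rho^{\mathbf x}$. By concavity and (2), the normalized output has fidelity at least

$$\frac{1+wp^2}{1+wp}\ge\max\Big(p,\frac1{1+w}\Big).$$

If $N\ge n/8$, then $w\le e^{-\theta n/16}$. If $N<n/8$, the mean of $\sum_iy_iO_i$ exceeds $3n/4$, so $p=1-O(1/n)$ by Chebyshev's inequality. All the maps are therefore $\alpha$-gentle for large $n$.

For each $\mathbf y$, some string has $N=0$, and on it the output has trace at least $2^{-n}e^{\eta n}/2$. Lemma 2 gives $\mathcal L_\alpha(n)\ge\eta n+\ln(\alpha^2/4)$.

**Efficient instruments in (b).** A pure encoding without a dominant symbol splits. Let $R$ act as $+1$ on the first span and as $-1$ on the second. Put $\theta=\|R\|^{-2}$ and $B_\pm=(I\pm\theta R)/\sqrt2$. These operators disturb no signal, and

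$$\sum_\pm B_\pm^\dagger B_\pm\le(1+\theta)I,\qquad\sum_\pm\max_x\operatorname{tr}B_\pm\rho^xB_\pm^\dagger=(1+\theta)^2.$$

Applying Lemma 2 to their tensor products gives an efficient instrument and the bound

$$\mathcal L_\alpha(n)\ge n\ln(1+\|R\|^{-2})+\ln\alpha^2.\tag{8}$$

This completes the proof. ∎

For two pure states with $|\langle\psi_0|\psi_1\rangle|=s<1$, we have $\|R\|^2=(1+s)/(1-s)$. The rate in (8) is then $\ln(2/(1+s))$. The attack exploits linear independence, as attacks by unambiguous discrimination do [18].

The upper bound in (a) also applies when $\alpha$ depends on $n$. With a dominant symbol, linear leakage thus requires an exponentially small fidelity threshold.

**Remark 2 (Failure Probability).** Suppose that non-gentle outcomes are allowed with total probability $\delta>0$. Eve can then measure without restriction with probability $\delta$. The leakage is within $\ln(1/\delta)$ of its unrestricted value, which is why Definition 1 takes $\delta=0$.

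The converse still gives a guarantee, because (4) holds for each gentle outcome separately. Suppose that the encoding has a dominant symbol and that a secret can be guessed a priori with probability $p$. After the attack, Eve guesses it with probability at most $\delta+p\,e^{C(\kappa\sqrt n+\kappa^2)}$.

## IV. The Constant in the Square-Root Law

In this section the encoding is rigid and its states are not all equal. By Proposition 1, this includes every pure or full-rank encoding covered by Theorem 1(a).

Let $\mathcal K$ be the convex hull of the states and $\mathcal A$ their affine hull. The relative interior $\mathcal K^\circ$ consists of the states $\sigma_\nu$ with $\nu>0$ a probability vector. For $\sigma\in\mathcal K^\circ$ and $V$ parallel to $\mathcal A$, define

$$|V|_\sigma^2=\inf\Big\{\sum_x\frac{\operatorname{Var}_x(W_x)}{\nu_x}:\ \nu>0,\ \sigma_\nu=\sigma,\ W\text{ a certificate},\ \sigma_{v(W)}=V\Big\}.$$

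Then put

$$d(\sigma,\tau)^2=\inf_\gamma\int_0^1|\dot\gamma(t)|_{\gamma(t)}^2\,dt,$$

where $\gamma$ ranges over Lipschitz paths in $\mathcal K^\circ$ from $\sigma$ to $\tau$. The distance $d$ need not be symmetric. Concatenating paths, with the time divided optimally, proves the triangle inequality.

By Proposition 3, every vector $v$ with zero sum is the drift of a certificate of norm at most $C\|v\|$. Hence

$$|V|_{\sigma_\nu}\le C\|V\|\big/\sqrt{\min_x\nu_x}.\tag{9}$$

As in the Benamou–Brenier formula [19], the cost $\operatorname{Var}_x(W_x)/\nu_x$ is jointly convex. It follows that $|V|_\sigma^2$ is jointly convex in $(\sigma,V)$, and hence continuous. Taking convex combinations of paths shows that $d^2$ is jointly convex too.

Put $\rho_t^a=(1-t)\rho^a+t\bar\rho$. By (9), $d(\rho_t^a,\rho_{t'}^a)\le C|\sqrt t-\sqrt{t'}|$. The limit

$$d_a(\sigma)=\lim_{t\downarrow0}d(\sigma,\rho_t^a)$$

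therefore exists. It is locally Lipschitz, its square is convex, and $d_a(\rho_t^a)\le C\sqrt t$.

**Definition 4 (Radius).** The radius of a rigid encoding is $r=\inf_{\sigma\in\mathcal K^\circ}\max_ad_a(\sigma)$.

Thus $r^2$ is the value of a convex variational problem that involves only one signal.

**Theorem 2 (Exact Square-Root Law).** *For every rigid encoding whose states are not all equal, and every $\alpha\in(0,1)$, we have $\limsup_n\mathcal L_\alpha(n)/\sqrt n\le2\kappa r$. If the encoding is also pure or full-rank, then*

$$\lim_{n\to\infty}\frac{\mathcal L_\alpha(n)}{\sqrt n}=2\kappa r.$$

*Proof of the upper bound.* Fix $\theta>0$. We first show that

$$\sigma\to e^{-\varepsilon^2(|V|_\sigma^2+\theta)}(\sigma+\varepsilon V)\tag{10}$$

for all small $\varepsilon>0$, uniformly for $(\sigma,V)$ in a compact set.

Choose a feasible pair $(\nu,W)$ whose cost $k=\sum_xk_x$, with $k_x=\operatorname{Var}_x(W_x)/\nu_x$, is less than $|V|_\sigma^2+\theta/2$. Small perturbations of this pair serve all nearby $(\sigma,V)$. By compactness, we can therefore keep $W$ bounded and $\nu$ bounded away from zero.

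Let $W'$ be a bounded certificate with drift $(k_x-k\nu_x)_x$, and put $T_x=\nu_xI+\varepsilon W_x+\varepsilon^2W_x'$. Expanding the inverse gives

$$\begin{aligned}
H_x(T_x)&=\nu_x+\varepsilon v(W)_x+\varepsilon^2\big(v(W')_x-k_x\big)+O(\varepsilon^3)\\
&=\big(1-k\varepsilon^2+O(\varepsilon^3)\big)\big(\nu_x+\varepsilon v(W)_x\big).
\end{aligned}$$

This proves (10).

Now choose $\sigma$ with $\max_ad_a(\sigma)<r+\theta$. For small $t$ and each $a$, there is a path $\gamma$ from $\sigma$ to $\rho_t^a$ with $\int|\dot\gamma|_\gamma^2<(r+\theta)^2$. Apply (10) between consecutive points $\gamma(j/m)$, with $\varepsilon=1/m$. The difference quotients are bounded and converge to $\dot\gamma$ almost everywhere. For large $m$ we get

$$\sigma\Rightarrow_me^{-((r+\theta)^2+\theta)/m}\rho_t^a.$$

Lemma 3(i), with $\mu=u$ and rescaled by $t$, gives $\rho_t^a\Rightarrow_{m'}(1-Ct/m')\rho^a$. Take $m'=\lceil\sqrt t\,m\rceil$ and put $\tilde r^2=(r+\theta)^2+\theta+2C\sqrt t$. Proposition 2 yields

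$$\mathcal L_\alpha(n)\le(m+m')\kappa^2+n\tilde r^2/m.$$

With $m=\lceil\tilde r\sqrt n/\kappa\rceil$, the right side is $(2+\sqrt t)\kappa\tilde r\sqrt n+O(1)$. Let $t\to0$ and then $\theta\to0$. ∎

*Proof of the lower bound.* We construct an outcome whose log-probability decreases with the distance from a target string, at the largest slope that gentleness permits. Product maps achieve this slope locally. We glue them together with narrow windows.

**Step 1: the potential.** The functions $d_a^2$ are convex. By the minimax theorem, there is a probability vector $P$ with $\sum_aP_ad_a(\sigma)^2\ge r^2$ on $\mathcal K^\circ$. From now on, $a$ ranges over the $k$ symbols with $P_a>0$. Divide the signals into $k$ blocks of sizes $nP_a+O(1)$.

Fix $\theta\in(0,1)$, and take the smoothed distances $f_a$ and generators $\Gamma_{a,s}$ from Lemma 4. For a tuple $s=(s_a)\in\mathcal A^k$ near $\mathcal K^k$, put

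$$g(s)=-\Big(\theta^2+\sum_aP_af_a(s_a)^2\Big)^{1/2},\qquad\lambda_a=\frac{f_a(s_a)}{|g(s)|}.$$

Then $\lambda_a\ge0$, $\sum_aP_a\lambda_a^2\le1$, and $\nabla g(s)[V]=-\sum_aP_a\lambda_a\nabla f_a(s_a)[V_a]$. By Lemma 4(i),

$$g(\sigma,\dots,\sigma)\le-(r-\theta)\ \text{ for }\sigma\in\mathcal K,\qquad g\big((\rho^a)_a\big)\ge-C_1\sqrt\theta,\tag{11}$$

where $C_1$ does not depend on $\theta$. The other constants below may depend on $\theta$ and $\kappa$.

**Step 2: the map.** Fix a finite spanning set $\mathcal O$ of Hermitian operators that is closed under negation. On tuples of Hermitian operators, use the norm $\|V\|=\max_a\max_{O\in\mathcal O}\operatorname{tr}OV_a$. Put $\beta=2\kappa(1-\theta)$ and $\eta=n^{-1/3}$. Let $\Omega$ be the $2\eta$-neighborhood of $\mathcal K^k$ in $\mathcal A^k$.

For $s\in\Omega$, let $\Phi_s$ apply $\exp(\beta\lambda_a\Gamma_{a,s_a}/\sqrt n)$ to each signal of block $a$. Let $\bar O_a$ be the average of the observable $O$ over block $a$. For a large constant $A$, define

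$$N_s=\sum_a\sum_{O\in\mathcal O}\exp\big(A\sqrt n(\bar O_a-\operatorname{tr}Os_a-\eta)\big),\qquad\Pi_s=(I+N_s)^{-1},$$

$$\Lambda(Z)=\int_\Omega e^{\beta\sqrt n\,g(s)}\,\Pi_s^{1/2}\Phi_s(Z)\Pi_s^{1/2}\,ds.$$

Let $\tau$ be any product state. Let $\bar\tau$ be the tuple of its average single-signal states over the blocks, and put $\ell=\|\bar\tau-s\|$. Write $e^{\beta\sqrt ng(s)}\Phi_s(\tau)=w_s\omega_s$, where $\omega_s$ is a product state. Expanding signal by signal gives

$$\ln w_s=\beta\sqrt n\Big(g(s)+\sum_aP_a\lambda_a\operatorname{tr}\Gamma_{a,s_a}(\bar\tau_a)\Big)+O(1).$$

Lemma 4(ii) and Taylor's theorem turn this into

$$\ln w_s=\beta\sqrt n\,g(s)+O(1+\sqrt n\,\ell),\tag{12}$$

$$\ln w_s=\beta\sqrt n\,g(\bar\tau)+O(1+\sqrt n\,\ell^2)\quad\text{if }\bar\tau\in\mathcal K^k.\tag{13}$$

The constants in (12) and (13) do not depend on $A$.

Each factor of $\omega_s$ is within $O(n^{-1/2})$ of the corresponding factor of $\tau$. Hence

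$$\ln\operatorname{tr}\omega_se^{\pm A\sqrt n\bar O_a}=\pm A\sqrt n\operatorname{tr}O\bar\tau_a+O(1).$$

Inversion reverses the operator order, so $\Pi_s$ is at most the inverse of each term of $N_s$. Also $I-\Pi_s\le N_s$. Thus $p_s=\operatorname{tr}\omega_s\Pi_s$ satisfies

$$p_s\le Ce^{-A\sqrt n(\ell-\eta)},\qquad1-p_s\le Ce^{-A\sqrt n(\eta-\ell)}.\tag{14}$$

**Step 3: gentleness.** Let $\tau=\rho^{\mathbf x}$. Then $\bar\tau\in\mathcal K^k$, and $\Omega$ contains the ball $\ell\le2\eta$ of $\mathcal A^k$. On this ball, (13) shows that $w_s$ is within constant factors of $w=e^{\beta\sqrt ng(\bar\tau)}$. Put $\eta'=n^{-2/5}$ and divide $\Omega$ into three parts.

- On the core $\ell\le\eta-\eta'$, (14) gives $p_s=1-o(1)$. The volume of the core is at least a negative power of $n$.
- The shell $|\ell-\eta|<\eta'$ has vanishing volume relative to the core.
- On the rest, $\ell^2\le2\eta^2+C(\ell-\eta)$. For large $A$, (13) and (14) give $w_sp_s\le Cw\,e^{-n^{1/10}}$.

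The core therefore contributes all but a vanishing fraction of the trace, and

$$\operatorname{tr}\Lambda(\rho^{\mathbf x})\ge\exp\big(\beta\sqrt n\,g(\bar\tau)-O(\ln n)\big).\tag{15}$$

On the core, (2) shows that $\Pi_s^{1/2}\omega_s\Pi_s^{1/2}$ is within $o(1)$ of $\omega_s$ in trace norm. The normalized output is thus within $o(1)$ of a mixture of these states $\omega_s$. Applying Lemma 4(iii) to the empirical distribution of each block gives, for $s$ in the core,

$$\ln F(\rho^{\mathbf x},\omega_s)\ge-\frac{\beta^2}4\sum_aP_a\lambda_a^2-o(1)\ge-\kappa^2(1-\theta)^2-o(1).$$

All these estimates are uniform in $\mathbf x$. By concavity and continuity of fidelity, $\Lambda$ is $\alpha$-gentle for large $n$.

**Step 4: the instrument.** Let $\tau=\tau_0^{\otimes n}$ for an arbitrary state $\tau_0$. All components of $s\in\Omega$ lie within $2\ell+2\eta$ of one point of $\mathcal K$. By (11), $g(s)\le-(r-\theta)+C(\ell+\eta)$. For large $A$, (12) and (14) give

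$$\operatorname{tr}\Lambda(\tau_0^{\otimes n})\le\exp\big(-\beta(r-\theta)\sqrt n+O(n^{1/6})\big).\tag{16}$$

For each permutation $\pi$ of the signals, let $\Lambda_\pi$ be the permuted copy of $\Lambda$, divided by $n!$. Each $\Lambda_\pi$ is $\alpha$-gentle. The operator $\sum_\pi\Lambda_\pi^*(I)$ is permutation invariant, so its norm is its expectation in some permutation-invariant state. Every such state is at most $(n+1)^{(\dim\mathcal H)^2}$ times a mixture of tensor powers [20]. The norm therefore obeys the bound (16) as well.

Consider the string that equals $a$ throughout block $a$. Applying (11) and (15) to it and to its permutations gives

$$\sum_\pi\max_{\mathbf x}\operatorname{tr}\Lambda_\pi(\rho^{\mathbf x})\ge\exp\big(-\beta C_1\sqrt{\theta n}-O(\ln n)\big).$$

Lemma 2 now yields $\liminf_n\mathcal L_\alpha(n)/\sqrt n\ge\beta(r-\theta-C_1\sqrt\theta)$. Let $\theta\to0$. ∎

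## V. Example: The BB84 Encoding

The BB84 encoding consists of $|0\rangle$, $|1\rangle$, $|+\rangle$ and $|-\rangle$. The six-state encoding adds the eigenstates of the third Pauli matrix. For both, the chain and the attack can be written explicitly. The attack is efficient, so the next result also holds for the $(\alpha,0)$-weakly gentle leakage of [2], expressed in nats.

**Theorem 3 (BB84 and Six States).** *For either encoding, every $n$ and every $\alpha\in(0,1)$,*

$$\mathcal L_\alpha(n)\le4\kappa\sqrt n+5\kappa^2.$$

*For fixed $\alpha$, efficient instruments achieve $(4\kappa-o(1))\sqrt n$. In particular, $r=2$.*

*Proof.* Put $Y(b,s)=b\rho^0+sI/2$ with $b\ge0$. For $0<t\le s$, let $\varepsilon=st/(s+t)$ and

$$T_0=bI+\varepsilon\rho^0,\qquad T_1=\varepsilon\rho^0,\qquad T_+=T_-=\tfrac s2I-\varepsilon\rho^0.$$

Set any remaining $T_x$ to zero. These operators are positive. They satisfy (3) with equality, because $\rho^0+\rho^1=\rho^++\rho^-=I$. We have $H_0(T_0)=b+\varepsilon$ and $H_\pm(T_\pm)=(s-t)/2$. Hence

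$$Y(b,s)\to Y(b+\varepsilon,s-t),$$

and the trace decreases by $t-\varepsilon\le t^2/s$.

Let $s$ run through $j^2/m^2$ for $j=m,\dots,0$. Each step loses at most $4/m^2$, so $I/2\Rightarrow_m(1-4/m)\rho^0$ for $m>4$. By symmetry the same holds for every signal state. Proposition 2 gives $\mathcal L_\alpha(n)\le m\kappa^2+4n/(m-4)$. The choice $m=4+\lceil2\sqrt n/\kappa\rceil$ proves the upper bound.

The attack is a coherent form of the exponential mechanism [21]. Fix $\theta>0$ and put $g(z)=-2\kappa\sqrt{1+\theta-z}$ on $[-1,1]$. For $\mathbf y\in\{\pm1\}^n$, define

$$S_{\mathbf y}=\frac1n\sum_iy_iZ_i,\qquad B_{\mathbf y}=c\,e^{\sqrt n\,g(S_{\mathbf y})},$$

where $Z_i$ is the Pauli $Z$ matrix on signal $i$. By symmetry, $\sum_{\mathbf y}B_{\mathbf y}^2$ is a multiple of $I$. Choose $c$ to make it equal to $I$.

Consider a string with a fraction $q$ of its signals outside the computational basis. On it, $S_{\mathbf y}$ is distributed as $z+\xi/\sqrt n$. Here $|z|\le1-q$, and $\sqrt n\,\xi$ is a sum of $qn$ independent uniform signs. Since $g$ is smooth and $\xi$ is sub-Gaussian, for $j=1,2$,

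$$\mathbb E\,e^{j\sqrt ng(S_{\mathbf y})}=\exp\Big(j\sqrt n\,g(z)+\tfrac12j^2q\,g'(z)^2+o(1)\Big),$$

uniformly over strings. By (2), the fidelity is at least $\exp(-q\,g'(z)^2-o(1))$. Moreover,

$$q\,g'(z)^2\le\kappa^2\frac{1-z}{1+\theta-z}\le\frac{2\kappa^2}{2+\theta}.$$

The instrument is therefore $\alpha$-gentle for large $n$.

The same estimate with $q=1$ and $z=0$ gives $2^nc^2=\exp(-2\sqrt ng(0)+O(1))$. For each $\mathbf y$, some string has $S_{\mathbf y}=1$. The leakage is thus

$$2\sqrt n\big(g(1)-g(0)\big)+O(1)=4\kappa\sqrt n\big(\sqrt{1+\theta}-\sqrt\theta\big)+O(1).$$

Let $\theta\to0$. ∎

A linear $g$ would make this measurement a product of weak measurements, and would give only $2\kappa\sqrt n$. The joint attack doubles this by measuring more strongly on strings that contain few vulnerable signals.

For a numerical illustration, take $\alpha=0.1$ and $n=10^6$. An unrestricted eavesdropper obtains $10^6$ bits of leakage from BB84. By Theorem 3, a gentle one obtains at most $579$ bits. If Alice uses only $|0\rangle$ and $|+\rangle$, (8) shows that a gentle eavesdropper obtains more than $228{,}000$ bits.

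**Remark 3 (Cloning Bound).** For $n=1$ and $\alpha=0.1$, Theorem 3 gives less than $0.66$ bits. This is below the lower bound of $0.7608$ bits stated in [2]. The cloning argument there controls the forwarded state averaged over Eve's outcomes. It does not establish gentleness of each outcome, which $\delta=0$ requires.

## VI. Conclusions and Future Work

When every outcome must be gentle, the leakage of a nonconstant finite encoding grows either as $\sqrt n$ or as $n$, and the filters of one signal decide which. In the first case we found the leading constant for pure and for full-rank encodings.

Three questions remain open. The first is the exact rate in the linear case. The second is the square-root constant for encodings that are neither pure nor full-rank. The third is whether efficient instruments suffice in Theorem 1(b) for mixed states, and in Theorem 2 beyond the examples of Section V.

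## Appendix: Useful Lemmas

**Lemma 1 (Separation).** *Let $q$ be a finite sublinear function on a finite-dimensional real space, and suppose that $q\ge0$ on a convex cone containing $0$. Then some linear function $\varphi\le q$ is nonnegative on the cone.*

*Proof.* Put $\tilde q(z)=\inf_cq(z+c)$, with $c$ in the cone. This function is sublinear, and $-q(-z)\le\tilde q(z)\le q(z)$. The Hahn–Banach theorem gives a linear $\varphi\le\tilde q$. For $c$ in the cone, $\varphi(-c)\le\tilde q(-c)\le0$. ∎

**Lemma 2 (Completion).** *If finitely many $\alpha$-gentle maps satisfy $\sum_y\Lambda_y^*(I)\le MI$, then*

$$\mathcal L_\alpha(n)\ge\ln\Big(\frac{\alpha^2}M\sum_y\max_{\mathbf x}\operatorname{tr}\Lambda_y(\rho^{\mathbf x})\Big).$$

*If each map has one Kraus operator, an efficient instrument achieves this bound.*

*Proof.* Multiply the maps by $\alpha^2/M$, and add one outcome with Kraus operator

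$$B=\Big(I-\frac{\alpha^2}M\sum_y\Lambda_y^*(I)\Big)^{1/2}.$$

Since $\sqrt{1-\alpha^2}\,I\le B\le I$, this outcome is $\alpha$-gentle by (2). ∎

**Lemma 3 (Chains Along a Segment).** *Let $\mu>0$ be a probability vector and $x$ a symbol. There is $C$ such that the following hold for all $m\ge C$.*

*(i) If $\mathbf 1_x-\mu$ is a drift, then $b\rho^x+\sigma_\mu\Rightarrow_m(b+1-C/m)\rho^x$ for all $b\ge0$.*

*(ii) If $\mu-\mathbf 1_x$ is a drift, then $\rho^x+(C/m)(\rho^x+\sigma_\mu)\Rightarrow_m\sigma_\mu$.*

*Proof.* Let $W$ have drift $\pm(\mu-\mathbf 1_x)$, with the lower sign in (i) and the upper sign in (ii). Put $Y(b,s)=b\rho^x+s\sigma_\mu$ and

$$T_z=(b\mathbf 1_x+s\mu)_zI+\varepsilon W_z.$$

A positive random variable $T$ with mean $\bar T$ satisfies $\mathbb E[1/T]=1/\bar T+\mathbb E[(T-\bar T)^2/T]/\bar T^2$. It follows that

$$1/\mathbb E[1/T]\ge\bar T-\mathbb E[(T-\bar T)^2/T].$$

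Hence there is $C_0\ge1$ such that $0\le\varepsilon\le s/C_0$ implies both $T_z\ge(s\mu_z/2)I$ and $H_z(T_z)\ge\operatorname{tr}\rho^zT_z-C_0\mu_z\varepsilon^2/s$. Therefore

$$Y(b,s)\to Y\big(b\mp\varepsilon,\ s\pm\varepsilon-C_0\varepsilon^2/s\big)$$

whenever all the coefficients are nonnegative.

Put $s_j=j^2/m^2$, $t_j=s_{j+1}-s_j$, $j_0=\lceil18C_0\rceil$ and $\chi=36C_0/m^2$. For $j_0\le j<m$, take $\varepsilon=t_j\pm\chi$. Then $0\le\varepsilon\le2t_j\le s_j/C_0$ and $C_0\varepsilon^2/s_j\le\chi$. In cases (i) and (ii), respectively, we obtain

$$Y(b,s_{j+1})\to Y(b+t_j-\chi,s_j),\qquad Y(b,s_j)\to Y(b-t_j-\chi,s_{j+1}).$$

For (i), start from $Y(b,1)$ and discard the final multiple of $\sigma_\mu$. For (ii), start from $Y(1+m\chi,s_{j_0})$, so that the first coefficient stays nonnegative. Add trivial steps to reach length $m$. Since $m\chi+s_{j_0}=O(1/m)$, both claims follow. ∎

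**Lemma 4 (Local Attacks).** *Let the encoding be rigid, and either pure or full-rank. Fix $a\in\mathbb X$ and $\theta\in(0,1)$. On a neighborhood of $\mathcal K$ in $\mathcal A$, there are a smooth function $f_a\ge0$ and a bounded Borel family of generators $\Gamma_{a,s}$ with the following properties.*

*(i) For $\sigma\in\mathcal K$, $\ |f_a(\sigma)-d_a((1-\theta)\sigma+\theta\bar\rho)|\le\theta$.*

*(ii) For $\tau\in\mathcal A$, $\ \operatorname{tr}\Gamma_{a,s}(\tau)=-\nabla f_a(s)[\tau-s]$.*

*(iii) Let $\omega_\varepsilon^x$ be the normalization of $e^{\varepsilon\Gamma_{a,s}}(\rho^x)$. There is $\eta_0>0$ such that, as $\varepsilon\downarrow0$,*

$$\sum_x\nu_x\ln F(\rho^x,\omega_\varepsilon^x)\ge-\varepsilon^2/4-O(\varepsilon^3),$$

*uniformly over $s$ and over probability vectors $\nu$ with $\|\sigma_\nu-s\|\le\eta_0$.*

*Proof.* **Smoothing.** Let $\xi\in\mathcal A$ be random, with a smooth density supported in a small ball around $\bar\rho$. Put

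$$f_a(\sigma)=\mathbb E\,d_a\big((1-\theta)\sigma+\theta\xi\big).$$

This convolution is smooth near $\mathcal K$. If the ball is small enough, (i) holds, and each value of $\xi$ equals $\sigma_\mu$ for some $\mu\ge u/2$.

Fix $s_0\in\mathcal K$ and put $\zeta=\theta/(2|\mathbb X|)$. For any Hermitian tuple $W$, define

$$p(W)^2=\inf_\nu\sum_x\frac{\operatorname{Var}_x(W_x)}{\nu_x+\zeta},$$

where $\nu$ ranges over probability vectors with $\sigma_\nu=s_0$. By joint convexity, $p$ is a seminorm.

Let $W$ be a certificate and $V=\sigma_{v(W)}$. The triangle inequality for $d$ and the bound $(1-\theta)\nu_x+\theta\mu_x\ge(1-\theta)(\nu_x+\zeta)$ give

$$-\nabla f_a(s_0)[V]\le(1-\theta)\,\mathbb E|V|_{(1-\theta)s_0+\theta\xi}\le\sqrt{1-\theta}\;p(W).$$

**Duality.** Put $h_x=-\nabla f_a(s_0)[\rho^x-s_0]$. We have shown that

$$q(W)=\sqrt{1-\theta}\,p(W)-\sum_xh_x\operatorname{tr}\rho^xW_x$$

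is nonnegative on certificates. Lemma 1 gives a linear function $-\sum_x\operatorname{tr}D_xW_x\le q(W)$ that is nonnegative on certificates. By (5) and the bipolar theorem, $D$ lies in the closure of the cone $\mathcal C$ from the proof of Proposition 3.

With $\Delta_x=D_x-h_x\rho^x$, we have

$$-\sum_x\operatorname{tr}\Delta_xW_x\le\sqrt{1-\theta}\,p(W)\quad\text{for all }W.$$

Taking $W_x=\pm I$ in one coordinate shows that $\operatorname{tr}\Delta_x=0$. For traceless $\Delta$, define the quantum Fisher information

$$J_x(\Delta)=\sup_{Z=Z^\dagger}\big[2\operatorname{tr}\Delta Z-\operatorname{Var}_x(Z)\big].$$

Taking $W_x=-(\nu_x+\zeta)Z_x$ and optimizing over the $Z_x$ gives

$$\sum_x(\nu_x+\zeta)J_x(\Delta_x)\le1-\theta\quad\text{for every probability vector }\nu\text{ with }\sigma_\nu=s_0.\tag{17}$$

**Realization by a generator.** For a generator $\Gamma$, write $J_x(\Gamma)$ for the value of $J_x$ at $\Gamma(\rho^x)-\rho^x\operatorname{tr}\Gamma(\rho^x)$.

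In the full-rank case, $J_x$ is a finite quadratic form. We choose $\Gamma$ with $(\Gamma(\rho^x))_x$ as close to $D$ as needed below. Fidelity is smooth near $\rho^x$, and its second-order expansion [22] along the normalization of $e^{\varepsilon\Gamma}(\rho^x)$ is

$$F(\rho^x,\omega_\varepsilon^x)=1-\tfrac14\varepsilon^2J_x(\Gamma)+O(\varepsilon^3).\tag{18}$$

In the pure case, a generator that annihilates every $\rho^x$ generates filters with all $c_x=1$. By Proposition 1, it is zero. The cone $\mathcal C$ is thus the linear image of a closed cone that meets the kernel only in $0$, so it is closed. Hence $D_x=\Gamma(\rho^x)$ for some $\Gamma(Z)=GZ+ZG^\dagger+\Psi(Z)$.

Put $Q_x=I-\rho^x$. Since $\operatorname{Var}_x(Q_x)=0$ and $J_x(\Delta_x)$ is finite by (17), we have $\operatorname{tr}Q_x\Psi(\rho^x)=\operatorname{tr}Q_x\Delta_x=0$. So $\Psi$ is zero or a filter. It is therefore a multiple of the identity and can be absorbed into $G$. For generators with $\Psi=0$, direct expansion gives $J_x(\Gamma)=4\operatorname{tr}Q_xG\rho^xG^\dagger$, and (18) holds again.

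In both cases, within the class of generators just used, $J_x$ is continuous and (18) is uniform on bounded sets.

**Uniformity in $s$.** Every affine function on $\mathcal A$ has the form $\tau\mapsto\operatorname{tr}H\tau$ with $H$ Hermitian. For $s$ near $s_0$, we can therefore make (ii) exact by adding $Z\mapsto(HZ+ZH)/2$ to $\Gamma$, with $H$ small and continuous in $s$. This defines $\Gamma_{a,s}$ near $s_0$.

By compactness of the simplex, every probability vector $\nu$ with $\sigma_\nu$ near $s_0$ is close to one that represents $s_0$. The slack in (17) then gives $\sum_x\nu_xJ_x(\Gamma_{a,s})\le1$ whenever $s$ and $\sigma_\nu$ both lie in a small ball around $s_0$. Finitely many of these balls, with their radii halved, cover $\mathcal K$. Assign each $s$ to the first halved ball containing it, and let $\eta_0$ be the smallest halved radius. The resulting family is bounded and Borel, and (18) gives (iii). ∎
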